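# Sharp Convergence Rates for Distance Transformed Wire Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** In image guided parameter estimation for guide wires, a binary image is replaced by its distance transform and fitted by least squares. This paper determines the accuracy of such data as the pixel size $h$ tends to zero. The Euclidean distance transform is usually regarded as first order accurate. We prove that its root mean square error has exact order $h^{5/4}$ for every wire with non-vanishing curvature, and for almost every rotation of an arbitrary wire. The error concentrates on thin streaks along the boundary normals of rational slope, and we derive an asymptotic formula for it. For curved wires we find the order in every $L^p$ norm, with a transition at $p=3/2$, and show that no reconstruction from the binary image has a better worst case order. For identifiable parameters, least squares estimates are then accurate to $O(h^{4/3})$.

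## 1 Introduction

Robotic guide wire navigation relies on mechanical parameters that have to be inferred from images. Hanu, Hesser, Kanschat, Moviglia, Schillings and Stallkamp [8] threshold a photograph of the wire and record at each pixel the distance to the nearest black pixel. They treat a simulated wire in the same way and minimise the squared difference of the two arrays by ensemble Kalman inversion (EKI). High resolution makes this expensive, which motivates their subsampling scheme.

We ask what the resolution buys: *how fast does the distance transformed image converge, in the norm of the data misfit, as the pixels shrink?*

The maximal error is of the order of one pixel. However, a point far from the wire selects its nearest black pixel from a long piece of the boundary, where some pixel is usually very close to the true edge. This fails where the edge is almost parallel to a line of pixels. We show that these rare places dominate the mean square error, while they do not limit the accuracy of the parameter estimate.

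### 1.1 Literature overview

Distance transforms go back to Rosenfeld and Pfaltz [16]; see [4, 7] for algorithms. A regular set and its digitisation have Hausdorff distance $O(h)$ [10, Lemma 5.1], so the transform has error $O(h)$. Besler et al. [3] describe its banding artifacts and regard it as no better than first order. We know of no earlier bound beyond first order for the transform.

The closest results concern the convex hull of a digitised smooth convex set. Its faces were counted by Balog and Bárány [1] and by Bárány and Larman [2]. From this work we take the idea of applying the flatness theorem to an empty cap and summing over primitive vectors. Lachaud and de Vieilleville [13] obtain an average distance $O(h^{4/3})$ between hull and boundary, conditionally on an experimentally supported claim. Lachaud, Coeurjolly and Roussillon [12] prove this order for the vertices, and $O(h)$ for the whole hull. Ngoc and Reitzner [14] show that the planar loss of mean width has order $h^{4/3}$ after averaging over rotations and translations of the grid. These results anticipate our exponent for $p=1$. They do not give the exponent for $p=2$, and they require convexity, which a bent wire lacks.

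Critical exponents and the role of rational normals are familiar from the different problem of lattice point discrepancy [5, 6]. The use of a maximal function to treat almost every rotation also comes from there [15].

The EKI analysis in [8] extends that of [9] and assumes a $C^2$ forward operator, whereas the pixel based operator takes finitely many values. We determine the size of this discrepancy as well.

### 1.2 Contributions and outline

Our main results are the following.

- For every regular set in two or three dimensions, an explicit integral over the boundary normals gives the worst case and the average $L^p$ error up to constants (Theorem 3.3).
- For wires we obtain sharp orders at every grid offset (Theorem 4.3), an asymptotic formula for $p>3/2$ (Theorem 4.6), and optimality among all reconstructions (Theorem 4.4).
- The pixel based forward operator has jumps of size at least $ch^{5/4}$, yet the parameter error is $O(h^{4/3})$ (Theorems 5.2 and 5.4).

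Section 2 sets up the problem. Section 3 treats general shapes and Section 4 treats wires. Section 5 returns to parameter estimation, and Section 6 concludes.

### 1.3 Notation

Let $n\in\{2,3\}$ and $1\le p<\infty$. The frame $D\subset\mathbb R^n$ is a closed box of diameter $R$. The pixels are the points of $\Lambda=h(\mathbb Z^n+\tau)$, with offset $\tau\in[0,1)^n$, and
$$\|f\|_p^p=h^n\sum_{x\in\Lambda\cap D}|f(x)|^p .$$
We write $d_A$ for the Euclidean distance to a set $A$, $\mathcal P$ for the primitive vectors of $\mathbb Z^n$, and $\hat v=v/|v|$. For a unit vector $\nu$, $|v\times\nu|$ is the length of the component of $v$ orthogonal to $\nu$.

All estimates are for sufficiently small $h$, uniformly in $\tau$. Constants $c,C>0$, including those implicit in $\asymp$, do not depend on $h$ or $\tau$.

## 2 Parameter estimation problem

### 2.1 Wire model

Throughout, the object $K$ satisfies the following.

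**Assumption 2.1.** The set $K\subset D$ is non-empty and compact. There is $\varrho>0$ such that each $z\in\partial K$ has a unit normal $\nu=\nu(z)$ for which the open balls of radius $\varrho$ satisfy
$$B(z-\varrho\nu,\varrho)\subset K,\qquad B(z+\varrho\nu,\varrho)\subset D\setminus K.$$

Then $\partial K$ is a $C^{1,1}$ hypersurface and $\nu$ is $1/\varrho$-Lipschitz [17]. Each $x\notin K$ has the form $z+r\nu(z)$, where $z$ is a nearest point of $K$ and $r=d_K(x)$. The normal map $(z,r)\mapsto z+r\nu(z)$ is bi-Lipschitz on $\partial K\times[0,\varrho/2]$.

**Definition 2.2.** We call $K$ a *wire* if $n=2$ and $\partial K$ consists of finitely many closed $C^2$ arcs. The one-sided curvatures $\kappa_\pm(z)$ are taken positive on convex parts. A wire is *curved* if they never vanish.

A thin tube with rounded ends around an embedded $C^2$ centre line is a wire. It is curved if the curvature of the centre line has no zero.

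### 2.2 Optimisation problem

We model an ideal segmentation: a pixel is black if it lies in $K$, and white otherwise. The error of the distance transform is
$$e=d_{K\cap\Lambda}-d_K\ \ge 0 .$$
It vanishes at black pixels.

For wires $K(u)$ with a common $\varrho$, indexed by a compact set $U\subset\mathbb R^k$, we consider the exact and the pixel based forward operators
$$G(u)=d_{K(u)},\qquad G_h(u)=d_{K(u)\cap\Lambda}.$$
Given data $y=G_h(u^\dagger)+\eta$ and $F\in\{G,G_h\}$, the potential is
$$\Phi_F(u)=\frac12\sum_{x\in\Lambda\cap D}|y(x)-F(u)(x)|^2+\mathcal R(u).\tag{2.1}$$
Here $\mathcal R$ is a fixed Lipschitz function on $U$, such as a Tikhonov term. The choice $F=G_h$ models the procedure of [8] with the Euclidean metric.

## 3 The distance transformation

For $v\in\mathcal P$, the *phase* $\theta_v(z)=v\cdot(z/h-\tau)$ is an integer at every pixel. The pixels therefore lie on parallel hyperplanes with spacing $h/|v|$. We will see that the error at distance $r$ along a normal $\nu$ is governed by
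$$m_v(\nu,r)=\frac{h}{|v|+\frac rh|v\times\nu|^2},\qquad m(\nu,r)=\max_{v\in\mathcal P}m_v(\nu,r).$$

We use Khinchin's flatness theorem (see [11]) in the following form. There is a constant $w_n$ such that, for every convex body $Z$ disjoint from $\Lambda$, some $v\in\mathcal P$ satisfies
$$\max_{x\in Z} v\cdot x-\min_{x\in Z} v\cdot x\le w_nh.$$

**Lemma 3.1.** *Let $x=z+r\nu\in D\setminus K$, with nearest point $z$ and $\nu=\nu(z)$.*

1. *We have $e(x)\le\sqrt n\,h$ and $e(x)\le C\,m(\nu,r+h)$.*
2. *If $h\le r\le\varrho/2$, then $e(x)\ge\frac1{16}\operatorname{dist}(\theta_v(z),\mathbb Z)^2\,m_v(\nu,r)$ for all $v\in\mathcal P$.*

**Proof.** Write $e=e(x)$.

(1) The closed ball of radius $\sqrt n\,h/2$ touching $\partial K$ from inside at $z$ contains a pixel, so $e\le\sqrt n\,h$. If $r<h$, a coordinate vector gives $m(\nu,r+h)\ge h/3$ and we are done.

Let $r\ge h$ and $e>0$. Put $c_0=\varrho/(4R)<1$ and
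$$Z=\{z+a-b\nu:\ a\perp\nu,\ |a|^2\le c_0re,\ e/4\le b\le e/2\}.$$
On $Z$ we have $|a|^2+b^2\le2\varrho b$, so $Z\subset K$. We also have $|a|^2+(r+b)^2<(r+e)^2$, so $Z$ contains no pixel. By the flatness theorem, some $v\in\mathcal P$ satisfies
$$\tfrac e4|v\cdot\nu|+2\sqrt{c_0re}\,|v\times\nu|\le w_nh .$$
Since $r\ge e/\sqrt n$, this gives $e|v|\le Ch$ and $e\frac rh|v\times\nu|^2\le Ch$. Hence $e\le Cm_v(\nu,r)\le2Cm_v(\nu,r+h)$.

(2) Let $\delta=\operatorname{dist}(\theta_v(z),\mathbb Z)$, and suppose that $e=\lambda m_v(\nu,r)$ with $\lambda<\delta^2/16$. Then $e\le r$. Let $z+w$ be a nearest black pixel to $x$, and put $b=-w\cdot\nu$. This pixel has distance $r+e$ from $x$ and avoids the exterior ball at $z$. Therefore
$$|w|^2+2rb\le3re,\qquad |w|^2+2\varrho b\ge0 .$$
As $r\le\varrho/2$, we obtain $|w|^2\le6re$ and $|b|\le3e/2$. Thus
$$|v\cdot w|\le\tfrac32e|v|+\sqrt{6re}\,|v\times\nu|\le\big(\tfrac32\lambda+\sqrt{6\lambda}\big)h\le4\sqrt\lambda\,h<\delta h .$$
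This contradicts $\theta_v(z+w)=\theta_v(z)+v\cdot w/h\in\mathbb Z$. ∎

### 3.1 Convergence analysis for general shapes

We first pass from pixel sums to integrals. For each white pixel $x\in D$, fix a nearest point $z_x$, put $r_x=d_K(x)$, and let $v_x$ maximise $m_v(\nu(z_x),r_x+h)$. Define the cell
$$\Sigma_x=\{z\in\partial K:|z-z_x|\le h\}\times[r_x,r_x+h].$$

**Lemma 3.2.** *Let $S$ be a set of white pixels in $D$. Suppose that $f\ge0$ is measurable and that $f(z,r)\ge m_{v_x}(\nu(z),r)^p$ on $\Sigma_x$ for every $x\in S$. Then*
$$h^n\sum_{x\in S}e(x)^p\le C\int_0^{2R}\!\!\int_{\partial K}f(z,r)\,dz\,dr,$$
*where $C$ depends only on $n,p,\varrho,R$.*

**Proof.** Let $v=v_x$. Comparison with a coordinate vector shows $|v|\le C/h$. On $\Sigma_x$ we have $|v\times\nu(z)|\le|v\times\nu(z_x)|+h|v|/\varrho$, and hence
$$\tfrac rh|v\times\nu(z)|^2\le2\,\tfrac{r_x+h}h\,|v\times\nu(z_x)|^2+C|v| .$$
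Lemma 3.1 now gives $e(x)^p\le Cf$ on $\Sigma_x$. Each cell has measure at least $ch^n$. The cells have bounded overlap, because $(z,r)\in\Sigma_x$ implies $|x-z-r\nu(z)|\le Ch$. ∎

**Theorem 3.3.** *Under Assumption 2.1,*
$$\sup_\tau\|e\|_p^p\ \asymp\ \int_{[0,1)^n}\|e\|_p^p\,d\tau\ \asymp\ \int_0^\varrho\!\!\int_{\partial K}m(\nu(z),r)^p\,dz\,dr .$$

**Proof.** The upper bound follows from Lemma 3.2 with $f=m^p$, since $m$ is non-increasing in $r$.

For the lower bound, let $\tilde e(x)$ be the error at $x$ for the grid that has a pixel at $x$. Unfolding the sum gives
$$\int\|e\|_p^p\,d\tau=\int_D\tilde e(x)^p\,dx\ge c\int_{\partial K}\int_0^{\varrho/2}\tilde e(z+r\nu(z))^p\,dr\,dz.\tag{3.1}$$

Fix $z$ and $s\in[2h,\varrho/4]$, and let $v$ maximise $m_v(\nu,s)$. Comparison with the coordinate vector closest to $\nu$ gives $|v\times\nu|^2\le2/3$, so $|v\cdot\nu|\ge1/2$.

For the grid through $z+r\nu$ we have $\theta_v(z)\equiv-r\,v\cdot\nu/h \pmod 1$. As $r$ runs through $[s,2s]$, this phase covers at least one period at constant speed. Its distance from $\mathbb Z$ is therefore at least $1/4$ on a quarter of the interval. Since $m_v(\nu,r)\ge m(\nu,s)/2$ there, Lemma 3.1(2) yields
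$$\int_s^{2s}\tilde e(z+r\nu)^p\,dr\ge c\,s\,m(\nu,s)^p\ge c\int_s^{2s}m(\nu,r)^p\,dr .$$

Summing over $s=2h,4h,\dots$ covers $[2h,\varrho/4]$. The integral of $m^p$ over $[0,2h]$ is bounded by a multiple of that over $[2h,4h]$, because $h/5\le m\le h$ on $[0,4h]$. The range $[\varrho/4,\varrho]$ is controlled by monotonicity. ∎

Before specialising to wires, we record the rate for volume images.

**Corollary 3.4.** *Let $K\subset\mathbb R^3$ be convex, with $C^2$ boundary of positive Gauss curvature. Then $\sup_\tau\|e\|_2\asymp h^{3/2}\log(1/h)$.*

**Proof.** The Gauss map lets us integrate over $\nu\in S^2$ instead of $\partial K$. Put $s=r/h$. The range $s\le1$ contributes $O(h^3)$.

For $s\ge1$ we have $\int_{S^2}m_v^2\le Ch^2s^{-1}|v|^{-3}$, and $m_v^2\le h^2/s$ whenever $|v|>\sqrt s$. Hence $\int_{S^2}m^2\le Ch^2s^{-1}\log(2s)$.

Conversely, $m_v\ge h/(2|v|)$ on the cap of angular radius $(s|v|)^{-1/2}$ about $\hat v$. Distinct primitive vectors $v,v'$ enclose an angle of at least $1/(|v||v'|)$, so the caps with $|v|\le s^{1/3}/2$ are disjoint. Thus $\int_{S^2}m^2\ge ch^2s^{-1}\log s$ for large $s$. Integration in $r$ gives the order $h^3\log^2(1/h)$. ∎

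**Remark 3.5.** The metric matters. The toy example in [8] displays city block distances. Between pixels these lie in $h\mathbb Z$, while above the wire the true city block distance to $K$ increases at unit speed in $x_2$. The identity in (3.1) then gives $\int\|e\|_p^p\,d\tau\ge ch^p$. That transform is therefore only first order, for every $p$.

## 4 Wire images

From now on $K$ is a wire. The length of boundary that is almost orthogonal to $v$ is measured by
$$\sigma_v(\delta)=\operatorname{length}\{z\in\partial K:|\hat v\times\nu(z)|\le\delta\},\qquad M_v=\sup_{\delta>0}\frac{\sigma_v(\delta)}\delta .$$
For non-increasing $g\ge0$, the layer cake formula gives
$$\int_{\partial K}g(|\hat v\times\nu(z)|)\,dz\le M_v\int_0^\infty g(s)\,ds.\tag{4.1}$$
Take $g(s)=(1+r|v|s^2/h)^{-p}$. Since $r^{-1/2}$ is integrable at zero, we obtain
$$\int_0^{2R}\!\!\int_{\partial K}m_v^p\,dz\,dr\le CM_v\,(h/|v|)^{p+1/2}.\tag{4.2}$$

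**Definition 4.1.** A wire is *non-resonant* if $\sum_{v\in\mathcal P}M_v|v|^{-\beta}<\infty$ for every $\beta>2$.

**Lemma 4.2.** *A curved wire has $\sup_vM_v<\infty$, and is thus non-resonant. Almost every rotation of an arbitrary wire is non-resonant.*

**Proof.** On each arc of a curved wire, the normal turns monotonically with speed bounded below. This proves the first claim.

Now rotate an arbitrary wire by an angle $\varphi$. As a function of $\varphi$, $M_v$ is bounded by a multiple of a translate of the Hardy–Littlewood maximal function of a fixed finite measure on the circle. The weak $(1,1)$ inequality gives $|\{\varphi:M_v>\lambda\}|\le C/\lambda$. So $\int M_v^s\,d\varphi\le C_s$ for $0<s<1$, uniformly in $v$. For $2/\beta<s<1$ we conclude that
$$\int\Big(\sum_vM_v|v|^{-\beta}\Big)^sd\varphi\le C_s\sum_v|v|^{-s\beta}<\infty .$$
Finally let $\beta\downarrow2$ along a sequence. ∎

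The second claim covers wires with inflection points or straight pieces.

### 4.1 Convergence rates

Define
$$\omega_p(h)=\begin{cases}h^{4/3},&1\le p<3/2,\\ h^{4/3}\log^{2/3}(1/h),&p=3/2,\\ h^{1+1/(2p)},&p>3/2.\end{cases}$$
The number of primitive vectors of length at most $N$ in a fixed sector is asymptotic to a positive multiple of $N^2$. For any fixed sector and $c_1>0$, partial summation therefore gives
$$\sum_{v\in\mathcal P\text{ in the sector},\ |v|\le c_1h^{-1/3}}(h/|v|)^{p+1/2}\asymp\omega_p(h)^p.\tag{4.3}$$

**Theorem 4.3.** *Every wire satisfies $\|e\|_p\ge c\,\omega_p(h)$ for all offsets. The bound $\|e\|_p\le C\omega_p(h)$ holds for all offsets if the wire is curved, or if it is non-resonant and $p>3/2$. In particular, every non-resonant wire has*
$$\|e\|_2\asymp h^{5/4}.$$

**Proof.** For a curved wire, apply Lemma 3.2 with
$$f=h^{4p/3}+\sum_{|v|\le h^{-1/3}}m_v^p\ \ge m^p$$
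and use (4.2) and (4.3). The resulting constant depends only on $p,\varrho,R$ and $\sup_vM_v$. For a non-resonant wire and $p>3/2$, take $f=\sum_vm_v^p$ and use (4.2).

For the lower bound, choose a closed $C^2$ arc of positive curvature. One exists because the outer boundary has total curvature $2\pi$. Let $V$ be the set of $v\in\mathcal P$ with $|v|\le c_1h^{-1/3}$ for which $\hat v=\nu(z_v)$ at a point $z_v$ in the middle half of this arc. Put $\epsilon_v=h/|v|$, and let $I_v$ be the arc of length $2\sqrt{\epsilon_v}$ centred at $z_v$.

These arcs are disjoint for small $c_1\le1$. Indeed, for distinct $v,v'\in V$ with $|v|\le|v'|$,
$$|z_v-z_{v'}|\ge\frac{\varrho}{|v||v'|}>2\sqrt{\epsilon_v}.$$

At arc length $s$ from $z_v$, the derivative of $\theta_v$ along $I_v$ has modulus $\asymp|s|/\epsilon_v$. So $\theta_v$ varies by at least $c$ on $I_v$ and has Lipschitz constant at most $C/\sqrt{\epsilon_v}$. Hence there is a subarc $J_v\subset I_v$ with
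$$\operatorname{length}(J_v)=c_2\sqrt{\epsilon_v},\qquad\operatorname{dist}(\theta_v,\mathbb Z)\ge c_2\ \text{ on }J_v,\tag{4.4}$$
where $c_2>0$ does not depend on $v,h,\tau$.

On $J_v\times[\varrho/4,\varrho/2]$ we have $m_v\ge c\epsilon_v$. By Lemma 3.1(2), $e\ge c\epsilon_v$ on the image of this set under the normal map. The images are disjoint, and each contains a rectangle with sides $c$ and $c\sqrt{\epsilon_v}$. Since $\sqrt{\epsilon_v}\ge h^{2/3}$, each contains at least $c\sqrt{\epsilon_v}/h^2$ pixels. Thus $\|e\|_p^p\ge c\sum_{v\in V}\epsilon_v^{p+1/2}$, and (4.3) completes the proof. ∎

These orders cannot be improved by processing the binary image differently.

**Theorem 4.4.** *Let $K$ be a disc and $\delta>0$. For all small $h$ and every offset there is a smooth convex wire $K'$, with curvature within $\delta$ of that of $K$, such that*
$$K'\cap\Lambda=K\cap\Lambda,\qquad\|d_K-d_{K'}\|_p\ge c\,\omega_p(h).$$
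*Hence every reconstruction from the binary image has error at least $c\,\omega_p(h)/2$ for $K$ or for $K'$.*

**Proof.** Fix a smooth bump with values in $[0,1]$, supported inside the unit interval and equal to one on its middle half. Rescale it to each arc $J_v$ of (4.4), and move that arc outwards along the normal by $\lambda\epsilon_v$ times the bump. The curvature changes by $O(\lambda)$, which is admissible for a small fixed $\lambda<c_2$.

The displacement changes $\theta_v$ by at most $\lambda$, so by (4.4) no pixel is added. Along the normals from the middle half of $J_v$, at distances between $\varrho/4$ and $\varrho/2$, the distance function drops by at least $\lambda\epsilon_v$. Counting pixels as in the previous proof gives the claim. ∎

**Remark 4.5.** Resonant wires can converge more slowly. Let $0<\alpha\le1$. Suppose that $\sigma_v(\delta)\le C\delta^\alpha$ for all $v$ and $\delta$, and that $\sigma_v(\delta)\ge c\delta^\alpha$ for one $v$ and small $\delta$. Then Theorem 3.3 gives
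$$\sup_\tau\|e\|_2\asymp h^{1+\alpha/4}.$$
Indeed, the bound in (4.2) becomes $C(h/|v|)^{2+\alpha/2}$, which is summable. Conversely, $m\ge ch$ on a part of $\partial K$ of length $\sigma_v(\sqrt h)$.

For example, if the curvature has finitely many zeros, all simple, and one has a rational normal, the order is $h^{9/8}$. For a straight piece of rational slope, Theorem 3.3 gives the order $h$.

### 4.2 Asymptotic analysis of the error

Let $K$ be non-resonant. Let $\mathcal Z$ be the set of $z\in\partial K$ with $\nu(z)=\hat v$ for some $v=v(z)\in\mathcal P$. Letting $\delta\to0$ in the definition of $M_v$ gives
$$\sum_{z:\,v(z)=v}\Big(\frac1{|\kappa_+(z)|}+\frac1{|\kappa_-(z)|}\Big)\le M_v.\tag{4.5}$$
Since $|\kappa_\pm|\le1/\varrho$, each $v$ belongs to finitely many points, and their curvatures are non-zero.

We attach three objects to each $z\in\mathcal Z$.

- **The parabola.** Put $Q_z(a)=\frac12\kappa_\pm(z)a^2$ for $\pm a\ge0$.
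- **The length of the normal.** Let $\ell_z$ be the largest $r$ with $z+r\nu(z)\in D$ and $d_K(z+r\nu(z))=r$.
- **The levels.** The set $L_z=\theta_v(z)+\mathbb Z$ lists the depths below $z$ of the pixel lines orthogonal to $v$, in units of $h/|v|$. We make one correction. If both curvatures are positive and the line with depth in $[0,1)$ has no black pixel within distance $2h|v|$ of $z$, we delete its depth from $L_z$.

For fixed $z$, the correction occurs only when that depth is $O(h)$. For $\xi\in\mathbb R$ and $0<r<\ell_z$, define the streak profile
$$\Psi_z(\xi,r)=\min_{\substack{a\in\mathbb R,\ b\in L_z\\ b\ge Q_z(a)}}\Big\{b+\frac{(a-\xi)^2}{2r}\Big\}-\min_{a\in\mathbb R}\Big\{Q_z(a)+\frac{(a-\xi)^2}{2r}\Big\}.$$
It depends on $h$ and $\tau$ only through $L_z$.

**Theorem 4.6.** *Let $K$ be a non-resonant wire and $p>3/2$. As $h\to0$, uniformly in $\tau$,*
$$\|e\|_p^p=h^{p+1/2}\left(\sum_{z\in\mathcal Z}\frac1{|v(z)|^{p+1/2}}\int_0^{\ell_z}\!\!\int_{\mathbb R}\Psi_z(\xi,r)^p\,d\xi\,dr+o(1)\right).$$
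*The series converges uniformly in $h$ and $\tau$.*

**Proof.** *Step 1: the series.* The set $K$ avoids the ball $B(z+\ell_z\nu,\ell_z)$. Thus $\kappa_\pm\ge-1/\ell_z$, and both minima are attained for $r<\ell_z$. The second is attained at $A=\xi/(1+r\kappa)$, where $\kappa=\kappa_\pm$ according to the sign of $\xi$.

The gaps of $L_z$ are at most $2$. Raising $b$ from $Q_z(A)$ to the next level shows that $\Psi_z\le2$. Alternatively, move $a$ from $A$ away from the origin. Then $Q_z(a)$ meets $L_z$ within distance $2/|\kappa A|$, at the cost $(1+r\kappa)(a-A)^2/(2r)$. Hence
$$0\le\Psi_z(\xi,r)\le C\min\{1,(r\kappa^2\xi^2)^{-1}\}.\tag{4.6}$$
The double integral is therefore at most $C(|\kappa_+|^{-1}+|\kappa_-|^{-1})$. Uniform convergence follows from (4.5) and non-resonance.

*Step 2: reduction to finitely many streaks.* Fix $\zeta>0$. By Lemma 3.2 and (4.2), there is $N$ such that the pixels with $|v_x|>N$ contribute at most $\zeta h^{p+1/2}$ to $\|e\|_p^p$. We choose $N$ so that the terms with $|v(z)|>N$ also contribute at most $\zeta$ to the series.

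Next consider the pixels with $|v_x|\le N$ and $|\hat v_x\times\nu(z_x)|>T\sqrt h$. On their cells, $|\hat v_x\times\nu(z)|\ge T\sqrt h/2$. By Lemma 3.2 and (4.1), they contribute at most
$$Ch^{p+1/2}\sum_{|v|\le N}M_v\int_0^{2R}\!\!\int_0^\infty\big(1+r\max\{s,T/2\}^2\big)^{-p}\,ds\,dr .$$
By dominated convergence, this is at most $\zeta h^{p+1/2}$ for large $T$.

For $|v|\le N$, the function $\hat v\times\nu$ has finitely many zeros, all with non-zero one-sided derivatives. So for every remaining white pixel, $z_x$ is within $O(\sqrt h)$ of some $z\in\mathcal Z$ with $|v(z)|\le N$. Put $\epsilon=h/|v(z)|$, let $\mathbf t$ be the unit tangent at $z$ pointing to the $+$ side, and write
$$x=z+r\nu(z)+\sqrt\epsilon\,\xi\,\mathbf t .$$
Then $|\xi|\le T'$ for a constant $T'$. Moreover $-o(1)\le r\le\ell_z+o(1)$, because any limit of such pixels lies in $D$ and has $z$ as a nearest point.

Since $e\le\sqrt2\,h$, those with $r\notin[\gamma,\ell_z-\gamma]$ contribute at most $C_{N,T'}\gamma h^{p+1/2}$. First enlarge $T'$ and then decrease $\gamma$. We can thereby make this contribution at most $\zeta h^{p+1/2}$. By (4.6), we can also ensure that restricting the integrals to
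$$S_z=\{|\xi|\le T',\ \gamma\le r\le\ell_z-\gamma\}$$
changes the series by at most $\zeta$.

Each point on the axis of $S_z$ is interior to $D$ and has $z$ as its unique nearest point. So for small $h$ the corresponding rectangles in the image are disjoint and lie in $D\setminus K$. As $\zeta$ is arbitrary, it remains to prove for fixed $z,T',\gamma$ that
$$h^2\sum_{x\in\Lambda:\ (\xi,r)\in S_z}e(x)^p=\epsilon^{p+1/2}\Big(\iint_{S_z}\Psi_z^p\,d\xi\,dr+o(1)\Big).\tag{4.7}$$

*Step 3: one streak.* Write $\nu=\nu(z)$ and $v=v(z)$. Describe points by $z+w$, where $w=\sqrt\epsilon\,a\,\mathbf t-\epsilon\,b\,\nu$.

We first show that nearest points have bounded coordinates $(a,b)$. Let $z+w$ be a nearest point to $x$ in $K$ or in $K\cap\Lambda$. Then $|x-z-w|\le|x-z|+\sqrt2\,h$, which gives
$$|w|^2-2r\,w\cdot\nu\le C\epsilon+C\sqrt\epsilon\,|w| .$$
The empty ball of Step 1 gives $w\cdot\nu\le|w|^2/(2\ell_z)$. Since $\gamma\le r\le\ell_z-\gamma$, it follows that $|w|=O(\sqrt\epsilon)$ and $w\cdot\nu=O(\epsilon)$, as claimed. The minimisers defining $\Psi_z$ are also uniformly bounded on $S_z$, because $Q_z(a)\ge-a^2/(2\ell_z)$. For bounded $(a,b)$,
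$$|x-z-w|=r+\epsilon\Big(b+\frac{(a-\xi)^2}{2r}\Big)+O(\epsilon^2).\tag{4.8}$$

On bounded sets of coordinates, $K$ is given by $b\ge Q^h(a)$. Here $Q^h\to Q_z$ locally uniformly, $Q^h(0)=0$, and $Q^h$ is strictly monotone on each side of zero, in the same direction as $Q_z$. Hence the endpoints of $\{Q^h\le b\}$ and $\{Q_z\le b\}$ differ by $o(1)$, uniformly for bounded $b$.

The pixels lie on the lines $b\in\theta_v(z)+\mathbb Z$. Their spacing in $a$ is $h|v|/\sqrt\epsilon=O(\sqrt h)$. There are two cases.

- If one of the curvatures is negative, $\{Q_z\le b\}$ is a union of half-lines. Each of its points in a bounded region is then within $o(1)$ of a black pixel.
- If both are positive, the sublevel sets are empty for $b<0$ and are intervals containing zero for $b\ge0$. The interval $\{Q^h\le b\}$ contains a pixel when $b\ge1$. When $0\le b<1$, it contains one exactly if $b$ was not deleted from $L_z$. Whenever it contains a pixel, its pixels are $o(1)$-dense in it.

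In both cases, on bounded regions, the black pixels and the set $\{b\in L_z,\ b\ge Q_z(a)\}$ lie within $o(1)$ of each other, uniformly in $\tau$. Minimising (4.8) over $K\cap\Lambda$ and over $K$ gives
$$e(x)=\epsilon\big(\Psi_z(\xi,r)+o(1)\big)\quad\text{uniformly on }S_z .$$

Finally, $\Psi_z$ is Lipschitz on $S_z$, uniformly in $L_z$, since its minimisers are bounded. In the variables $(\xi,r)$, a pixel cell has area $h^2/\sqrt\epsilon$ and diameter $O(\sqrt h)$. A Riemann sum now yields (4.7). ∎

Together with Theorem 4.3, Step 2 shows that all but an arbitrarily small fraction of the squared error lies on finitely many streaks, of total area $O(\sqrt h)$. The pixel error is thus very different from white noise.

## 5 Accuracy of the parameter estimate

We return to (2.1) and require that the shape determines the parameter stably.

**Assumption 5.1.** There are $L,\mu>0$ such that, for all $u\in U$, all small $h$ and all $\tau$,
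$$\sup_D|G(u)-G(u^\dagger)|\le L|u-u^\dagger|,\qquad\|G(u)-G(u^\dagger)\|_2\ge\mu|u-u^\dagger| .$$

Both conditions concern only the exact operator. The first says that $K(u)$ is Lipschitz at $u^\dagger$ in the Hausdorff distance. Write $e_u=G_h(u)-G(u)$.

**Theorem 5.2.** *Let Assumption 5.1 hold, and let $\Phi_F(\hat u)\le\Phi_F(u^\dagger)$. Put $E=\|e_{u^\dagger}\|_1$ if $F=G$, and $E=\sup_u\|e_u\|_1$ if $F=G_h$. Then*
$$|\hat u-u^\dagger|\le C\,(E+\|\eta\|_2).$$
*For $\eta=0$, the parameter error is therefore*

1. *$O(h^{4/3})$ if $F=G$ and $K(u^\dagger)$ is curved;*
2. *$O(h^{4/3-\delta})$ for every $\delta>0$ if $F=G$ and $K(u^\dagger)$ is non-resonant;*
3. *$O(h^{4/3})$ if $F=G_h$ and the wires are uniformly curved, meaning that $M_v$ is bounded in $v$ and $u$.*

**Proof.** Put $\Delta=|\hat u-u^\dagger|$ and $f=G(\hat u)-G(u^\dagger)$. Note that $h^2\le CE$ by Theorem 4.3.

For $F=G$, expanding the inequality between the potentials gives
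$$\mu^2\Delta^2\le\|f\|_2^2\le2L\Delta\,\|e_{u^\dagger}+\eta\|_1+Ch^2\Delta ,$$
which proves the bound.

For $F=G_h$, put $g=G_h(\hat u)-G_h(u^\dagger)$. The same inequality gives $\|g\|_2\le2\|\eta\|_2+Ch\sqrt\Delta$. Hence
$$\mu^2\Delta^2\le L\Delta\|f\|_1\le L\Delta\,(\|g\|_1+2E)\le C\Delta\big(E+\|\eta\|_2+h\sqrt\Delta\big),$$
and Young's inequality absorbs the last term.

The three rates follow from Theorem 4.3. For the second, use $\|e\|_1\le C\|e\|_p$ with $p$ slightly above $3/2$. ∎

**Example 5.3.** The exponent in (1) is sharp. Let $K(u)$ be the tube of radius $u$ about a fixed curved centre line, let $u^\dagger$ be interior to $U$, and let $\eta=0$. For $u=u^\dagger-s$, the difference $G(u)-G(u^\dagger)$ has modulus at most $|s|$ and equals $s$ outside both tubes. In particular, Assumption 5.1 holds.

The quantity $2h^2(\Phi_G(u)-\Phi_G(u^\dagger))$ is always at least $-3E|s|$. For $s>0$ it is at most $Cs^2-Es$, so its minimum is at most $-cE^2$. Every minimiser thus satisfies $|s|\ge cE\ge ch^{4/3}$.

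For uniformly curved wires, Theorem 4.3 places $G_h$ within $Ch^{5/4}$ of $G$. No continuous operator approximates it to a better order.

**Theorem 5.4.** *Let $u(s)$, $0\le s\le1$, be a path in $U$ along which $K(u(s))$ is Hausdorff continuous. Suppose that the height $H(s)=\max\{x_2:x\in K(u(s))\}$ satisfies $H(0)<H(1)$. Then every continuous map $\tilde G:U\to\mathbb R^{\Lambda\cap D}$ satisfies*
$$\sup_{u\in U}\|G_h(u)-\tilde G(u)\|_2\ge ch^{5/4}.$$

**Proof.** Let $H_*\in(H(0),H(0)+h]$ be the height of a pixel row. For small $h$, there is a first $s_*>0$ at which some pixel $q$ of height at least $H_*$ is black. For $s<s_*$, all black pixels have height at most $H_*-h$.

Consider the pixels $x=q+(a,r)$ with $a^2\le\varrho h/2$ and $\varrho/2\le r\le\varrho$. They lie in $D$, and there are at least $ch^{-3/2}$ of them. At each of them,
$$G_h(u(s))(x)\ge r+h\quad(s<s_*),\qquad G_h(u(s_*))(x)\le r+h/2 .$$
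So $G_h$ jumps by at least $ch^{5/4}$ at $s_*$. A continuous map has a uniform error of at least half this jump. ∎

## 6 Conclusions

We have determined the accuracy of distance transformed wire images. For curved wires, the error has order $h^{5/4}$ in the norm of the data misfit, and no reconstruction from the binary image improves this order in the worst case. Most of the squared error lies on thin streaks with rational directions. A bounded change of the model is only weakly correlated with such streaks, so least squares estimates reach the better order $h^{4/3}$.

The results are asymptotic and assume an ideal segmentation that resolves the width of the wire. For $p\le3/2$ we have found the order but not the leading coefficient. Section 5 concerns the optimisation problem itself, and the dynamics of the EKI at the jumps of $G_h$ remain to be analysed.
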